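# Necessary and sufficient conditions for strong convergence of shrinking projection methods, with application to split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the problem of finding a zero of a nonnegative lower semicontinuous function among the common solutions of a monotone inclusion and a fixed point problem in a Hilbert space. We consider an inertial shrinking projection method that projects $\theta_n z_1+(1-\theta_n)z_n$, where $\theta_n\in[0,1]$, onto the accumulated half-spaces. Fix a nonempty closed convex solution set $\Omega$ and inertial parameters with $\sup_n|\alpha_n|<1$. Under standard conditions on the search directions, parameters and closedness of the mappings, the method converges strongly for all data with solution set $\Omega$ if and only if $\sum_n\theta_n=\infty$ or the affine hull of $\Omega$ has finite algebraic codimension. This extends the first convergence theorem of Gautam, Dixit, Sahu and Som. It also shows that their other two theorems fail in infinite dimensions, and identifies the solution sets for which strong convergence can be recovered. The same codimension condition characterizes the zero sets for which the proximal point algorithm always converges strongly.

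**Keywords** Split equality problem · Shrinking projection method · Quasi-nonexpansive mapping · Fejér monotone sequence · Strong convergence

**Mathematics Subject Classification** 47J25 · 47H05 · 47H09 · 49J53

## 1 Introduction

The split feasibility problem goes back to Censor and Elfving (1994). Given closed convex subsets $C,Q$ of real Hilbert spaces and a bounded linear operator $A$, it asks for $x\in C$ with $Ax\in Q$. Moudafi (2013) added a second operator $B$, which gives the split equality problem:

$$\text{find } x\in C \text{ and } y\in Q \text{ such that } Ax=By. \tag{1.1}$$

Chang et al. (2016) took $C$ and $Q$ to be zero sets of maximal monotone operators. Their algorithm is a version of the shrinking projection method of Takahashi et al. (2008).

In 2020, Gautam et al. (2020) placed these problems in a single framework:

$$(\mathbf P)\qquad \text{find } z\in T^{-1}(0)\cap\bigcap_{i=1}^m \operatorname{Fix}(R_i) \text{ such that } F(z)=0.$$

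Here $H$ is a real Hilbert space, $F:H\to[0,\infty)$ is lower semicontinuous, $T:H\to2^H$ is maximal monotone, and each $R_i:H\to H$ is quasi-nonexpansive. We write $\Omega$ for the solution set and $J_\lambda^T=(I+\lambda T)^{-1}$ for $\lambda>0$. Their first result is the following.

**Theorem 1.1** (Gautam et al. 2020, Theorem 3.1) *Suppose that $\Omega\neq\emptyset$ and each $I-R_i$ is demiclosed at zero. Starting from $z_1\in D_1=H$, define*

$$\begin{cases} s_n=J_\lambda^T(z_n-\mu_nd_n),\\ t_n=\delta_{0,n}s_n+\sum_{i=1}^m\delta_{i,n}R_is_n,\\ D_{n+1}=\{z\in D_n:\|t_n-z\|\le\|z_n-z\|\},\\ z_{n+1}=P_{D_{n+1}}z_1.\end{cases}\tag{1.2}$$

*The $\delta_{i,n}$ are convex weights bounded away from zero. The step size is $\mu_n=\beta_nF(z_n)/\|d_n\|^2$ with $\beta_n\in(0,2)$, or $\mu_n=0$ if $d_n=0$. Assume that*

- *(A0) $\langle d_n,z_n-z\rangle\ge F(z_n)$ for all $n$ and all $z\in\Omega$;*
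- *(A1) $0<\mu\le\mu_n<\bar\mu$ whenever $d_n\ne0$;*
- *(A2) $\inf\{\beta_n(2-\beta_n):d_n\neq0\}>0$.*

*Then $\{z_n\}$ converges strongly to a point of $\Omega$.*

Theorems 3.2 and 3.3 of that paper assert the same conclusion for the update $z_{n+1}=P_{D_{n+1}}z_n$, with and without an inertial term in the sense of Alvarez and Attouch (2001). These variants were much faster in the reported experiments. However, the proof of their Theorem 3.2 applies inequalities valid for $P_{D_k}z_1$ to the points $P_{D_k}z_{k-1}$. We shall see that this gap cannot be closed.

The two updates have different histories. Projecting a fixed anchor is a standard way to obtain strong convergence (Bauschke and Combettes 2001; Takahashi et al. 2008; Kimura and Takahashi 2009). So is averaging with an anchor, as in Halpern (1967) and its adaptive version by He et al. (2025).

Projecting the current iterate, as in Pang (2015) and Devanathan and Boyd (2024), gives a Fejér monotone sequence. The classical conditions on $\Omega$ that upgrade weak to strong convergence for such sequences are nonempty interior and finite dimension of the whole space; see Moreau (1978), Bauschke and Combettes (2017, Chap. 5) and Pang (2015, Theorem 4.5). Examples of Fejér monotone iterations that converge only weakly were given by Genel and Lindenstrauss (1975), Güler (1991), Hundal (2004) and, recently, Bauschke and Tung (2026). Each of these examples has a solution set built for the purpose. We know of no earlier characterization of the solution sets for which such behaviour can occur.

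The purpose of this paper is to give that characterization, for a scheme containing both updates:

$$z_{n+1}=P_{D_{n+1}}\big(\theta_nz_1+(1-\theta_n)z_n\big),\qquad \theta_n\in[0,1].$$

Put $\operatorname{codim}\Omega=\dim\big(H/\operatorname{span}(\Omega-\Omega)\big)$, where **no closure is taken**. Under assumptions weaker than those of Theorem 1.1, we prove strong convergence whenever

$$\sum_{n=1}^\infty\theta_n=\infty\qquad\text{or}\qquad \operatorname{codim}\Omega<\infty. \tag{1.3}$$

Conversely, suppose that $\Omega$ is nonempty, closed and convex, that (1.3) fails, and that $\sup_n|\alpha_n|<1$ for the inertial parameters. We construct a problem with solution set exactly $\Omega$ on which no subsequence of the iterates converges strongly.

The first alternative in (1.3) is handled by familiar Halpern-type estimates. The main contributions are the second alternative, which covers sets with empty interior such as the positive cone of $L^2$, and the converse for an arbitrary prescribed solution set.

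Section 2 collects the tools. Section 3 contains the algorithm and the main theorems. Section 4 applies them to split equality problems and to the proximal point algorithm. Section 5 gives examples.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\mathbb B$ for the closed unit ball of $H$.

**Definition 2.1** Let $R:H\to H$.

(i) $R$ is *quasi-nonexpansive* if $\operatorname{Fix}(R)\ne\emptyset$ and $\|Rx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(R)$.

(ii) $I-R$ is *closed at zero* if $x_n\to x$ and $x_n-Rx_n\to0$ imply $Rx=x$. It is *demiclosed at zero* if the same implication holds with $x_n\rightharpoonup x$.

**Definition 2.2** A sequence $\{z_n\}$ is *Fejér monotone* with respect to $S$ if $\|z_{n+1}-p\|\le\|z_n-p\|$ for all $n$ and all $p\in S$.

The fixed point set of a quasi-nonexpansive mapping is closed and convex. The facts in the next lemma can be found in Bauschke and Combettes (2017).

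**Lemma 2.1**

*(i) Let $U$ be the projection onto a nonempty closed convex set, or the resolvent of a maximal monotone operator. Then $U$ is nonexpansive, $I-U$ is demiclosed at zero, and*

$$\|Ux-p\|^2+\|Ux-x\|^2\le\|x-p\|^2\qquad(x\in H,\ p\in\operatorname{Fix}(U)).$$

*(ii) For convex weights $\delta_0,\dots,\delta_m$,*

$$\Big\|\sum_i\delta_ix_i\Big\|^2=\sum_i\delta_i\|x_i\|^2-\sum_{i<j}\delta_i\delta_j\|x_i-x_j\|^2.$$

*(iii) (Opial) Let $S\neq\emptyset$. If $\lim_n\|z_n-p\|$ exists for every $p\in S$ and all weak cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** (Xu 2002, Lemma 2.5) *Let $r_n\ge0$ satisfy $r_{n+1}\le(1-\theta_n)r_n+\theta_nb_n$, where $\theta_n\in[0,1]$, $\sum_n\theta_n=\infty$ and $\limsup_nb_n\le0$. Then $r_n\to0$.*

**Lemma 2.3** (Daniilidis et al. 2015) *Let $\{x_n\}$ be a bounded sequence in a Euclidean space with $\|x_j-x_k\|\le\|x_i-x_k\|$ whenever $i\le j\le k$. Then $\sum_n\|x_{n+1}-x_n\|<\infty$.*

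This is the rectifiability theorem for self-contracted curves, applied to a piecewise constant curve.

**Lemma 2.4** *Let $\Omega$ be closed and convex, with $0\in\Omega$ and $\operatorname{codim}\Omega=\infty$. For any positive numbers $\varepsilon_k$ there is an orthonormal sequence $\{e_k\}$ such that $|\langle p,e_k\rangle|\le\varepsilon_k$ for all $p\in\Omega\cap5\mathbb B$ and all $k$.*

***Proof*** Put $K=\Omega\cap5\mathbb B$. Given $e_1,\dots,e_{k-1}$, let $E$ be their span. Since $K$ is weakly compact, the convex set $S=(K-K)+E$ is closed. It lies in a proper linear subspace of $H$, so there is $x\notin S$ with $\|x\|\le\varepsilon_k$. Separation gives a unit vector $e_k$ with

$$\sup_{y\in S}\langle y,e_k\rangle<\langle x,e_k\rangle\le\varepsilon_k.$$

As $S$ contains $E$, $K$ and $-K$, the vector $e_k$ is orthogonal to $E$ and satisfies the required bound. □

## 3 Main results

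Let $F$, $T$ and $R_i$ be as in problem (**P**), and assume that $\Omega\neq\emptyset$.

**Algorithm 3.1** *(1) Initialization: choose $z_0,z_1\in H$ and $\lambda>0$, and put $D_1=H$.*

*(2) Iterative step: for $n\in\mathbb N$, compute*

$$\begin{cases} w_n=z_n+\alpha_n(z_n-z_{n-1}),\\ s_n=J_\lambda^T(w_n-\mu_nd_n),\\ t_n=\delta_{0,n}s_n+\sum_{i=1}^m\delta_{i,n}R_is_n,\\ D_{n+1}=\{z\in D_n:\|t_n-z\|\le\|w_n-z\|\},\\ a_n=\theta_nz_1+(1-\theta_n)z_n,\\ z_{n+1}=P_{D_{n+1}}a_n.\end{cases}\tag{3.1}$$

*Here $\alpha_n\in\mathbb R$, $\theta_n\in[0,1]$, $d_n\in H$, and $\delta_{0,n},\dots,\delta_{m,n}$ are convex weights. The step size is $\mu_n=\beta_nF(w_n)/\|d_n\|^2$ with $\beta_n\in(0,2)$ if $d_n\ne0$, and $\mu_n=0$ otherwise.*

***Remark 3.1*** With $\alpha_n=0$, the choices $\theta_n=1$ and $\theta_n=0$ give Algorithms 3.1 and 3.3 of Gautam et al. (2020). With $\theta_n=0$ and general $\alpha_n$ we obtain their Algorithm 3.2, except that the direction and step size are taken at $w_n$ instead of $z_n$. This makes no difference when $F=0$ and $d_n=0$.

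We use the following assumptions.

- **(H0)** $\langle d_n,w_n-z\rangle\ge F(w_n)$ for all $n$ and all $z\in\Omega$.
- **(H1)** Each $I-R_i$ is closed at zero.
- **(H2)** There are $\nu>0$ and an infinite set $\mathcal N\subseteq\mathbb N$ such that, for $n\in\mathcal N$,

$$\nu|\alpha_n|\le1,\qquad \min_{0\le i\le m}\delta_{i,n}\ge\nu,\qquad \beta_n(2-\beta_n)\ge\nu\ \text{ if } d_n\neq0,\qquad \nu\|d_n\|\le1+F(w_n).$$

***Remark 3.2*** When $\alpha_n=0$, the hypotheses of Theorem 1.1 imply (H0)–(H2). Indeed, (A1) gives $\mu\|d_n\|^2\le2F(z_n)$, and hence $\sqrt{2\mu}\,\|d_n\|\le1+F(z_n)$. We impose no summability condition on the inertial terms.

We prepare the main theorems with three propositions. The first is the source of the codimension condition.

**Proposition 3.1** *Let $S\subseteq H$ be nonempty, closed and convex, with $\operatorname{codim}S<\infty$. Suppose that for every bounded $K\subseteq S$ there are summable numbers $\varepsilon_n\ge0$ such that*

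$$\|z_{n+1}-p\|^2\le\|z_n-p\|^2+\varepsilon_n\qquad(p\in K,\ n\in\mathbb N).$$

*If $z_n\rightharpoonup z^*$, then $z_n\to z^*$.*

***Proof*** Fix $p_0\in S$ and put $K=S\cap(p_0+\mathbb B)$ and $u_n=z_n-z^*$. On the weakly compact set $K$, consider

$$g_n(p)=\|z_n-p\|^2-\|z^*-p\|^2+\sum_{k\ge n}\varepsilon_k=\|u_n\|^2-2\langle u_n,p-z^*\rangle+\sum_{k\ge n}\varepsilon_k.$$

These functions are weakly continuous, nonincreasing in $n$, and bounded below. Since

$$g_n(q)-g_n(p)=2\langle u_n,p-q\rangle\to0,$$

their pointwise limit is constant. By Dini's theorem the convergence is uniform on $K$. Therefore

$$\sup_{p,q\in K}\langle u_n,p-q\rangle\to0. \tag{3.2}$$

Convexity gives $\bigcup_{k\ge1}k(K-K)=\operatorname{span}(S-S)$. Let $E$ be a finite-dimensional algebraic complement of this subspace, and put

$$W=(K-K)+(E\cap\mathbb B).$$

Then $W$ is weakly compact, convex and symmetric, and $\bigcup_kkW=H$. By Baire's theorem, $W\supseteq\rho\mathbb B$ for some $\rho>0$. Hence

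$$\rho\|u_n\|\le\sup_{p,q\in K}\langle u_n,p-q\rangle+\|P_Eu_n\|.$$

The first term tends to zero by (3.2). The second tends to zero because $u_n\rightharpoonup0$ and $\dim E<\infty$. □

**Proposition 3.2** *Let $H=D_1\supseteq D_2\supseteq\cdots$ be closed convex sets with nonempty intersection $D$. Let $z_{n+1}=P_{D_{n+1}}a_n$, with $a_n$ as in (3.1).*

*(i) If $\sum_n\theta_n=\infty$, then $z_n\to P_Dz_1$.*

*(ii) If $\sum_n\theta_n<\infty$, then $z_{n+1}-z_n\to0$ and $\{z_n\}$ converges weakly to a point of $D$. The convergence is strong if $\operatorname{codim}D<\infty$.*

***Proof*** For $p\in D$, Lemma 2.1 gives

$$\|z_{n+1}-p\|^2+\|z_{n+1}-a_n\|^2\le\|a_n-p\|^2\le\theta_n\|z_1-p\|^2+(1-\theta_n)\|z_n-p\|^2. \tag{3.3}$$

Thus $\|z_n-p\|\le\|z_1-p\|$ for all $n$. Since $z_k\in D_n$ for $k\ge n$, every weak cluster point lies in $D$.

(i) Put $q=P_Dz_1$. Then $\limsup_n\langle z_1-q,z_{n+1}-q\rangle\le0$. The variational inequality for $P_{D_{n+1}}$ gives

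$$\begin{aligned}\|z_{n+1}-q\|^2&\le\langle a_n-q,z_{n+1}-q\rangle\\ &\le\theta_n\langle z_1-q,z_{n+1}-q\rangle+\tfrac12(1-\theta_n)\|z_n-q\|^2+\tfrac12\|z_{n+1}-q\|^2.\end{aligned}$$

Rearranging and applying Lemma 2.2 yields $z_n\to q$.

(ii) By (3.3), $\lim_n\|z_n-p\|$ exists for each $p\in D$, and $\sum_n\|z_{n+1}-a_n\|^2<\infty$. Since $a_n-z_n\to0$, we get $z_{n+1}-z_n\to0$. Weak convergence follows from Lemma 2.1(iii). For the last assertion, apply Proposition 3.1 with $S=D$ and $\varepsilon_n=\theta_n\sup_{p\in K}\|z_1-p\|^2$. □

**Proposition 3.3** *Assume (H0). Put $v_n=w_n-\mu_nd_n$, and let $\sigma_n=F(w_n)/\|d_n\|$ if $d_n\neq0$ and $\sigma_n=0$ otherwise. For every $p\in\Omega$,*

$$\|t_n-p\|^2\le\|w_n-p\|^2-\beta_n(2-\beta_n)\sigma_n^2-\|v_n-s_n\|^2-\sum_{i=1}^m\delta_{0,n}\delta_{i,n}\|s_n-R_is_n\|^2. \tag{3.4}$$

*In particular, $\Omega\subseteq D_n$ for all $n$, and Algorithm 3.1 is well defined.*

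***Proof*** By (H0),

$$\|v_n-p\|^2\le\|w_n-p\|^2-2\mu_nF(w_n)+\mu_n^2\|d_n\|^2=\|w_n-p\|^2-\beta_n(2-\beta_n)\sigma_n^2.$$

Lemma 2.1(i) gives $\|s_n-p\|^2\le\|v_n-p\|^2-\|v_n-s_n\|^2$. Lemma 2.1(ii) and quasi-nonexpansiveness give

$$\|t_n-p\|^2\le\|s_n-p\|^2-\sum_{i=1}^m\delta_{0,n}\delta_{i,n}\|s_n-R_is_n\|^2.$$

Together these prove (3.4). Each $D_{n+1}$ is therefore the intersection of $D_n$ with a closed half-space, or all of $H$, containing $\Omega$. □

We can now prove that (1.3) is sufficient.

**Theorem 3.1** *Suppose that $\Omega\ne\emptyset$ and (H0)–(H2) hold. Let $\{z_n\}$ be generated by Algorithm 3.1.*

*(i) If $\sum_n\theta_n=\infty$, then $\{z_n\}$ converges strongly to the unique point of $\Omega$ nearest to $z_1$.*

*(ii) If $\operatorname{codim}\Omega<\infty$, then $\{z_n\}$ converges strongly to a point of $\Omega$, for every choice of $\{\theta_n\}$.*

*(iii) In all cases $\{z_n\}$ converges weakly. Its weak limit belongs to $\Omega$ if $F$ is weakly lower semicontinuous and each $I-R_i$ is demiclosed at zero.*

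*If $F$ is convex and $d_n\in\partial F(w_n)$, then (H0) is automatic, and (i) and (ii) hold without the bound on $\|d_n\|$ in (H2).*

***Proof*** We argue in three steps.

**Step 1**: Convergence.
Put $D=\bigcap_nD_n$. By Proposition 3.3, $D\supseteq\Omega$, so $\operatorname{codim}D<\infty$ whenever $\operatorname{codim}\Omega<\infty$. By Proposition 3.2, $z_{n+1}-z_n\to0$ and $z_n\rightharpoonup z^*$ for some $z^*\in D$. The convergence is strong in cases (i) and (ii), and $z^*=P_Dz_1$ in case (i). This step does not use (H1) or (H2).

**Step 2**: The residuals vanish along $\mathcal N$.
All limits in this step are taken along $\mathcal N$. Since the $\alpha_n$ are bounded there, $w_n-z_n\to0$. Since $z_{n+1}\in D_{n+1}$,

$$\|t_n-w_n\|\le2\|z_{n+1}-w_n\|\to0.$$

Now (3.4) and (H2) give

$$\sigma_n\to0,\qquad v_n-s_n\to0,\qquad s_n-R_is_n\to0\quad(1\le i\le m).$$

Also $\|v_n-w_n\|\le2\sigma_n\to0$. By (H0), $F(w_n)=0$ when $d_n=0$. Thus

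$$F(w_n)=\sigma_n\|d_n\|\le\nu^{-1}\sigma_n\big(1+F(w_n)\big),$$

which forces $F(w_n)\to0$.

**Step 3**: $z^*\in\Omega$.
In cases (i) and (ii), the sequences $w_n$, $v_n$ and $s_n$ converge strongly to $z^*$ along $\mathcal N$. Lower semicontinuity gives $F(z^*)=0$, continuity of $J_\lambda^T$ gives $0\in Tz^*$, and (H1) gives $R_iz^*=z^*$. In case (i), $P_Dz_1\in\Omega\subseteq D$, so $z^*$ is the unique point of $\Omega$ nearest to $z_1$. Under the hypotheses of (iii), the same argument applies to weak limits, because $I-J_\lambda^T$ is demiclosed at zero.

Finally, let $F$ be convex and $d_n\in\partial F(w_n)$. The subgradient inequality gives (H0). Being finite and lower semicontinuous, $F$ is continuous, so $\partial F$ is bounded near $z^*$. In cases (i) and (ii), $w_n\to z^*$ along $\mathcal N$. Hence $\{d_n\}_{n\in\mathcal N}$ is bounded, and the last inequality of (H2) holds after decreasing $\nu$. □

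We turn to necessity. The construction rotates slowly through successive coordinate planes, an idea found in Genel and Lindenstrauss (1975) and Hundal (2004). It builds the operator in response to the iterates, in the manner of the resisting oracles of Nemirovsky and Yudin (1983). Here we must also prescribe the solution set, whose span may be dense, and control the inertial term and the accumulated half-spaces.

**Theorem 3.2** *Let $\Omega\subseteq H$ be nonempty, closed and convex, with $\operatorname{codim}\Omega=\infty$. Let $\lambda>0$ and $\alpha\in(0,1)$, and let $\theta_n\in[0,1]$ satisfy $\sum_n\theta_n<\infty$. Let each $\alpha_n\in[-\alpha,\alpha]$ be a given number or a given function of $z_0,\dots,z_n$.*

*Then there are a continuous convex function $f:H\to[0,\infty)$ with $f^{-1}(0)=\Omega$ and a starting point $z_0=z_1$ with the following property. For*

$$T=\partial f,\qquad F=0,\qquad d_n=0,\qquad R_i=I,$$

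*the sequence generated by Algorithm 3.1 has no strongly convergent subsequence.*

***Proof*** After a translation, assume that $0\in\Omega$. For the stated data, $t_n=s_n=J_\lambda^{\partial f}w_n$.

**Step 1**: Constants.
Put

$$\gamma=\frac{1-\alpha}{4},\qquad L=9+\frac1{1-\alpha}.$$

For $\varepsilon>0$, define $\chi_1=\varepsilon$ and

$$\chi_{n+1}=\varepsilon+2\sum_{k=1}^n\theta_k\min\{2,\chi_1+\dots+\chi_k\}.$$

By induction, each $\chi_n$ tends to zero as $\varepsilon\to0$. Since $\sum_k\theta_k<\infty$, dominated convergence gives $\sup_n\chi_n\to0$ as well. Fix $\varepsilon$ with $\sup_n\chi_n\le\gamma$. Then fix an integer $N$ with $L\pi^2/(4N)\le\varepsilon^2$, and put $\varphi_k=\pi/(2^{k+1}N)$.

**Step 2**: A slowly decreasing family of convex sets.
By Lemma 2.4, choose an orthonormal sequence with $|\langle p,e_k\rangle|\le\varphi_k^2/2$ for $p\in\Omega\cap5\mathbb B$. For $k\ge1$ and $0\le\psi\le\pi/2$, define the closed convex cone

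$$K(k,\psi)=\Big\{\sum_{i\ge k}x_ie_i:\ (x_i)\in\ell^2,\ x_i\ge0,\ x_k\sin\psi\le x_{k+1}\cos\psi\Big\}.$$

These cones decrease with $\psi$, and $K(k,\pi/2)=K(k+1,0)$. List the cones $K(k,l\varphi_k)$, for $k\geq1$ and $0\le l<2^kN$, in lexicographic order as $K_1\supseteq K_2\supseteq\cdots$. Put $h_j=\varphi_k$ when $K_j=K(k,l\varphi_k)$.

The sequence $\{h_j\}$ is nonincreasing and

$$L\sum_jh_j^2=\frac{L\pi^2}{4N}\le\varepsilon^2. \tag{3.5}$$

In particular, $h_j^2\le\gamma$. We shall use three properties of the cones.

(a) Every unit vector of $K_j$ is within distance $h_j$ of a unit vector of $K_{j+1}$. To see this, rotate its $(e_k,e_{k+1})$-component through an angle at most $h_j$.

(b) If $c\in K_j$ is a unit vector and $p\in\Omega\cap5\mathbb B$, then $|\langle p,c\rangle|\le h_j^2$. Indeed, $\sum_{i\ge k}\varphi_i^4/4\le\varphi_k^4$.

(c) A bounded sequence $y_n\in K_{j_n}$ with $j_n\to\infty$ converges weakly to zero.

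Define

$$C_j=\Omega+(K_j\cap\mathbb B).$$

The sets $C_j$ are decreasing and convex. They are closed because $K_j\cap\mathbb B$ is weakly compact. Each contains $\Omega$ and $K_j\cap\mathbb B$. By (c) and the weak closedness of $\Omega$,

$$\operatorname{dist}(x,C_j)\to0\quad\Longrightarrow\quad x\in\Omega. \tag{3.6}$$

In particular, $\bigcap_jC_j=\Omega$.

**Step 3**: Construction of the iterates.
Set $z_0=z_1=c_0=e_1$, $j_0=1$, $\eta_0=1$ and $D_1=H$. At step $n$ we choose an index $j_n\ge j_{n-1}$, a weight $0<\eta_n\le\eta_{n-1}$ and a unit vector $c_n\in K_{j_n}$. We then put

$$f_n=\max_{1\le k\le n}\frac{\eta_k}{2}\operatorname{dist}^2(\cdot,C_{j_k}),\qquad t_n=s_n=J_\lambda^{\partial f_n}w_n,$$

and compute $D_{n+1}$ and $z_{n+1}$ from (3.1).

Call step $n$ a *switch* if $j_n>j_{n-1}$. Put $\tau_n=Lh_{j_{n-1}}^2$ at a switch, and $\tau_n=0$ otherwise. The indices $j_{n-1}$ at different switches are distinct, so every partial sum of the $\tau_n$ is at most $\varepsilon^2$ by (3.5). Write

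$$\xi_n=\big(\|z_n-c_{n-1}\|^2+\|z_n-z_{n-1}\|^2\big)^{1/2}.$$

We maintain the following statements, which hold for $n=1$:

$$\|z_n\|\le1,\qquad f_k(s_k)>0\ \ (k<n),\qquad \xi_n\le\Big(\sum_{k<n}\tau_k\Big)^{1/2}+2\sum_{k<n}\theta_k\|z_k-z_1\|. \tag{3.7}$$

Suppose that they hold up to index $n$. Since $\|z_k-z_1\|\le\min\{2,\xi_1+\dots+\xi_k\}$, comparison with the recursion in Step 1 gives

$$\xi_n\le\chi_n\le\gamma. \tag{3.8}$$

Abbreviate $j=j_{n-1}$, $h=h_j$ and $c=c_{n-1}$. Then $\|w_n\|\le3$ and

$$\langle w_n,c\rangle\ge1-\|w_n-c\|\ge1-2\gamma. \tag{3.9}$$

Since $1-2\gamma>\gamma\ge h^2$, property (b) shows that $w_n\notin\Omega$.

*Case 1: $\operatorname{dist}(w_n,C_j)>h^2$.* Keep $j_n=j$, $\eta_n=\eta_{n-1}$ and $c_n=c$.

*Case 2: $\operatorname{dist}(w_n,C_j)\le h^2$.* Let $j_n$ be the least index $i>j$ with $\operatorname{dist}(w_n,C_i)>h_i^2$. It exists by (3.6). Choose $\eta_n\in(0,\eta_{n-1}]$ so small that

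$$\frac{\eta_n}{2}\operatorname{dist}^2(s_k,\Omega)\le f_k(s_k)\qquad(k<n). \tag{3.10}$$

By the minimality of $j_n$, we can write

$$w_n=p+y+v,\qquad p\in\Omega,\quad y\in K_{j_n-1}\cap\mathbb B,\quad\|v\|\le h^2.$$

Here $\|p\|\le5$. Hence (b) gives

$$|\langle w_n-y,c'\rangle|\le2h^2\quad\text{for every unit vector } c'\in K_j. \tag{3.11}$$

Together with (3.9), this yields $\|y\|\ge1-2\gamma-2h^2\ge\alpha$. Put $u=y/\|y\|$. By (a), choose a unit vector $c_n\in K_{j_n}$ with $\|c_n-u\|\le h$.

Let $\rho=\|u-c\|$ and $b=\|z_n-z_{n-1}\|$. Then $\|c-c_n\|\le\rho+h$, and

$$2\langle y,c-c_n\rangle=\|y\|\big(\|u-c_n\|^2-\rho^2\big)\le h^2-\alpha\rho^2.$$

Using (3.11) and $\|z_n-w_n\|\le\alpha b$, we obtain

$$\begin{aligned}\|z_n-c_n\|^2-\|z_n-c\|^2&=2\langle y,c-c_n\rangle+2\langle w_n-y,c-c_n\rangle+2\langle z_n-w_n,c-c_n\rangle\\ &\le9h^2-\alpha\rho^2+2\alpha b(\rho+h)\\ &\le9h^2+\alpha b^2+2bh\\ &\le b^2+Lh^2.\end{aligned}$$

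The last line uses $2bh\le(1-\alpha)b^2+h^2/(1-\alpha)$.

In both cases, therefore,

$$\operatorname{dist}(w_n,C_{j_n})>h_{j_n}^2,\qquad\|z_n-c_n\|^2\le\xi_n^2+\tau_n. \tag{3.12}$$

**Step 4**: Completion of the induction.
The zero set of $f_n$ is $C_{j_n}$, and

$$0\le f_n\le\tfrac12\operatorname{dist}^2(\cdot,C_{j_n}).$$

Thus $\partial f_n=\{0\}$ on $C_{j_n}$. If $s_n\in C_{j_n}$, then $w_n=s_n$, contrary to (3.12). Hence $f_n(s_n)>0$.

For $k\le n$, the resolvent $J_\lambda^{\partial f_k}$ is nonexpansive and fixes every point of $C_{j_k}\supseteq C_{j_n}$. So $C_{j_n}\subseteq D_{n+1}$, and

$$\|z_{n+1}-x\|^2+\|z_{n+1}-a_n\|^2\le\|a_n-x\|^2\qquad(x\in C_{j_n}). \tag{3.13}$$

Taking $x=0$ gives $\|z_{n+1}\|\le1$. Taking $x=c_n$ and using the triangle inequality in $H\times H$ gives

$$\begin{aligned}\xi_{n+1}&\le\|a_n-c_n\|+\|a_n-z_n\|\\ &\le\|z_n-c_n\|+2\theta_n\|z_n-z_1\|\\ &\le(\xi_n^2+\tau_n)^{1/2}+2\theta_n\|z_n-z_1\|.\end{aligned}$$

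For $X,Y,\tau\ge0$ we have $((X+Y)^2+\tau)^{1/2}\le(X^2+\tau)^{1/2}+Y$. This proves (3.7) at index $n+1$.

**Step 5**: There are infinitely many switches.
Suppose not. Then $j_n=j$, $\eta_n=\eta$ and $f_n=g$ are constant for all large $n$. Proposition 3.2(ii) gives $z_{n+1}-z_n\to0$, and hence

$$\|s_n-w_n\|\le2\|z_{n+1}-w_n\|\to0.$$

For large $n$ we have $(w_n-s_n)/\lambda\in\partial g(s_n)$ and $g(0)=0$. Since $\{s_n\}$ is bounded,

$$\frac{\lambda\eta}{2}\operatorname{dist}^2(s_n,C_j)\le\lambda g(s_n)\le\langle w_n-s_n,s_n\rangle\to0.$$

Thus $\operatorname{dist}(w_n,C_j)\to0$, contradicting (3.12). Consequently, $j_n\to\infty$.

**Step 6**: One function generates the whole sequence.
Put $f=\sup_nf_n$. It is convex and satisfies $0\le f\le\frac12\operatorname{dist}^2(\cdot,\Omega)$, so it is continuous. Its zero set is $\bigcap_nC_{j_n}=\Omega$.

Fix $k$ and let $n>k$. If none of the steps $k+1,\dots,n$ is a switch, then $(\eta_n,j_n)=(\eta_k,j_k)$. Otherwise, (3.10) and the monotonicity of the weights give

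$$\frac{\eta_n}{2}\operatorname{dist}^2(s_k,C_{j_n})\le\frac{\eta_n}{2}\operatorname{dist}^2(s_k,\Omega)\le f_k(s_k).$$

It follows that $f(s_k)=f_k(s_k)$. Since $f\ge f_k$, we have $\partial f_k(s_k)\subseteq\partial f(s_k)$, and therefore $s_k=J_\lambda^{\partial f}w_k$. So $\{z_n\}$ is exactly the sequence generated by Algorithm 3.1 for $T=\partial f$.

By (3.8), $\langle z_{n+1},c_n\rangle\ge1-\gamma$ for all $n$. On the other hand, $c_n\rightharpoonup0$ by (c) and Step 5. Hence no subsequence of $\{z_n\}$ converges strongly. □

The data in Theorem 3.2 satisfy (H0) and (H1), and they satisfy (H2) when $\delta_{i,n}=1/(m+1)$. The two theorems therefore combine as follows.

**Corollary 3.1** *Fix a nonempty closed convex set $\Omega\subseteq H$, a number $\lambda>0$, a sequence $\{\theta_n\}\subseteq[0,1]$, and a sequence $\{\alpha_n\}$ with $\sup_n|\alpha_n|<1$. The following are equivalent.*

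*(i) Algorithm 3.1 converges strongly to a point of $\Omega$ for every problem (**P**) with solution set $\Omega$, all starting points, and all remaining choices satisfying (H0)–(H2).*

*(ii) $\sum_n\theta_n=\infty$ or $\operatorname{codim}\Omega<\infty$.*

***Remark 3.3*** Take $\theta_n=0$ and $\Omega=\{0\}$ in any infinite-dimensional Hilbert space. The data in Theorem 3.2 satisfy (A0), and (A1) and (A2) are vacuous because $d_n=0$. The inertial parameters may be zero. They may also be chosen as

$$\alpha_n=\min\{\alpha,\ n^{-2}/\|z_n-z_{n-1}\|\},$$

with $\alpha_n=\alpha$ when $z_n=z_{n-1}$, which ensures $\sum_n\alpha_n\|z_n-z_{n-1}\|<\infty$. Thus Theorems 3.2 and 3.3 of Gautam et al. (2020) are false as stated. Theorem 1.1 is unaffected, and is contained in Theorem 3.1(i).

A stronger condition on $\Omega$ gives a trajectory of finite length when the current iterate is projected. This condition always holds when $\dim H<\infty$.

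**Theorem 3.3** *Let $\theta_n=0$ for all $n$, and assume (H0). Suppose that $\Omega\supseteq p_0+(V\cap\rho\mathbb B)$ for some $p_0\in H$, some $\rho>0$ and some closed subspace $V$ of finite codimension. Then the sequence generated by Algorithm 3.1 satisfies*

$$\sum_{n=1}^\infty\|z_{n+1}-z_n\|<\infty,\qquad\text{and hence}\qquad\min_{k\le n}\|z_{k+1}-z_k\|=o(1/n).$$

***Proof*** Assume that $p_0=0$, and write $z_n=x_n+y_n$ with $x_n\in V$ and $y_n\in V^\perp$. By (3.3),

$$2\langle z_n-z_{n+1},p\rangle\le\|z_n\|^2-\|z_{n+1}\|^2\qquad(p\in V\cap\rho\mathbb B).$$

Taking the supremum over $p$ and summing, as in Moreau's classical argument, gives

$$l_n:=\sum_{k<n}\|x_{k+1}-x_k\|\le\frac{\|z_1\|^2}{2\rho}.$$

The sequence $\hat z_n=(y_n,l_n)$ is therefore bounded in the Euclidean space $V^\perp\times\mathbb R$. For $k>n$,

$$\langle x_{n+1}-x_n,x_k-x_{n+1}\rangle\le(l_{n+1}-l_n)(l_k-l_{n+1}).$$

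Since $z_k\in D_{n+1}$ and $z_{n+1}=P_{D_{n+1}}z_n$, it follows that

$$\langle\hat z_{n+1}-\hat z_n,\hat z_k-\hat z_{n+1}\rangle\ge\langle z_{n+1}-z_n,z_k-z_{n+1}\rangle\ge0.$$

Thus $\|\hat z_{n+1}-\hat z_k\|\le\|\hat z_n-\hat z_k\|$ for $k>n$, and Lemma 2.3 applies. Finally, $\|\hat z_{n+1}-\hat z_n\|=\|z_{n+1}-z_n\|$. □

## 4 Applications

### 4.1 Split equality variational inclusion fixed point problem

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Let $T_1,T_2$ be maximal monotone on $H_1,H_2$. For $1\le i\le m$, let $M_i:H_1\to H_1$ and $N_i:H_2\to H_2$ be quasi-nonexpansive. Consider (1.1) with

$$C=T_1^{-1}(0)\cap\bigcap_i\operatorname{Fix}(M_i),\qquad Q=T_2^{-1}(0)\cap\bigcap_i\operatorname{Fix}(N_i).$$

This is problem (**P**) in $H=H_1\times H_2$ with

$$T=T_1\times T_2,\qquad R_i=M_i\times N_i,\qquad G(x,y)=Ax-By,\qquad F=\tfrac12\|G(\cdot)\|^2.$$

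We take $d_n=G^*Gw_n$. The projection in (3.1) is taken in the product space, since $D_n$ need not be a product set.

**Theorem 4.1** *Suppose that this problem has a solution and that all $I-M_i$ and $I-N_i$ are closed at zero. Let $\{\alpha_n\}$ be bounded, and let $\beta_n(2-\beta_n)$ and all $\delta_{i,n}$ be bounded away from zero. Algorithm 3.1 converges strongly to a solution in each of the following cases.*

*(i) $\sum_n\theta_n=\infty$. The limit is then the solution nearest to $z_1$.*

*(ii) $\dim H_3<\infty$, both $C$ and $Q$ have finite codimension, and $0$ is in the relative interior of $A(C)-B(Q)$. Here $\{\theta_n\}\subseteq[0,1]$ is arbitrary.*

***Proof*** The function $F$ is convex and $d_n=\nabla F(w_n)$. By Theorem 3.1, it remains to show that $\operatorname{codim}\Omega<\infty$ in case (ii).

Put $S=C\times Q$, so that $\Omega=S\cap\ker G$. The subspace $V=\operatorname{span}(S-S)\cap\ker G$ has finite codimension. By convexity, each $v\in V$ can be written as $v=t(p_1-p_2)$ with $t>0$, $p_1,p_2\in S$ and $Gp_1=Gp_2$.

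Since $0$ is in the relative interior of $G(S)$, there are $p\in S$ and $\kappa\in(0,1)$ with $\kappa Gp_1+(1-\kappa)Gp=0$. Both points $\kappa p_i+(1-\kappa)p$ then lie in $\Omega$, and their difference is $(\kappa/t)v$. Hence $V\subseteq\operatorname{span}(\Omega-\Omega)$. □

### 4.2 Fejér monotone sequences and the proximal point algorithm

The codimension condition also governs methods that use no accumulated half-spaces.

**Theorem 4.2** *Let $\Omega\subseteq H$ be nonempty, closed and convex, and let $\lambda>0$. The following are equivalent.*

*(i) $\operatorname{codim}\Omega<\infty$.*

*(ii) Every weakly convergent sequence that is Fejér monotone with respect to $\Omega$ converges strongly.*

*(iii) For every maximal monotone $T$ with $T^{-1}(0)=\Omega$ and every $z_1$, the sequence $z_{n+1}=J_\lambda^Tz_n$ converges strongly.*

*(iv) Statement (iii) holds whenever $T$ is the subdifferential of a continuous convex function.*

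***Proof*** Proposition 3.1 gives (i)⇒(ii). Proximal point sequences are Fejér monotone and weakly convergent (Rockafellar 1976), so (ii)⇒(iii). Clearly (iii)⇒(iv).

Suppose that (i) fails. Run the construction of Theorem 3.2 with $\alpha=1/2$ and $\alpha_n=\theta_n=0$, but put $z_{n+1}=s_n$. The projection update was used only to obtain (3.13) and the limits $z_{n+1}-z_n\to0$ and $s_n-w_n\to0$ in Step 5.

Now $a_n=w_n=z_n$, and (3.13) follows from Lemma 2.1(i) applied to $J_\lambda^{\partial f_n}$. Taking $x=0$ in (3.13) gives $\sum_n\|z_{n+1}-z_n\|^2<\infty$, which supplies both limits. The rest of the proof is unchanged, so (iv) fails. □

## 5 Examples

The following examples are analytical. They show how the conditions above differ from one another.

***Example 5.1*** In $H=L^2(0,1)$, consider

$$\Omega_1=\{x:x\ge0\},\qquad\Omega_2=\{x:0\le x\le1\}.$$

Both sets have empty interior and dense span. Since $\Omega_1-\Omega_1=H$, Theorem 3.1(ii) applies to every problem with solution set $\Omega_1$ that satisfies (H0)–(H2).

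In contrast, $\operatorname{span}(\Omega_2-\Omega_2)=L^\infty(0,1)$. This subspace has infinite codimension, because the functions $t^{-a}$, $0<a<1/2$, are linearly independent modulo $L^\infty$. So Theorem 3.2 applies to $\Omega_2$. The span in (1.3) therefore cannot be replaced by its closure.

***Example 5.2*** In Theorem 4.1, let $C$ and $Q$ be the positive cones of two $L^2$ spaces, and let $H_3=\mathbb R^r$. Suppose that some solution $\bar z$ is positive almost everywhere in both components, a condition of the type used by Borwein and Lewis (1992).

The subspace $\{v:|v|\le t\bar z\text{ for some }t>0\}$ is dense, so $G$ maps it onto the finite-dimensional range of $G$. For each $v$ in this subspace, $\bar z+\kappa v\in C\times Q$ when $|\kappa|$ is small. Hence $0$ is in the relative interior of $G(C\times Q)$. Theorem 4.1(ii) then gives strong convergence even with $\theta_n=0$.

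***Example 5.3*** Let $H=\ell^2$, $T=0$, $F=0$, $d_n=0$, $m=1$, $\delta_{0,n}=\delta_{1,n}=1/2$ and $\alpha_n=\theta_n=0$. Put $R_1x=x$ if $x\ge0$. Otherwise, obtain $R_1x$ by replacing the first of the smallest coordinates of $x$ with zero. Then $R_1$ is quasi-nonexpansive, $I-R_1$ is demiclosed at zero, and $\Omega$ is the positive cone.

Start from $z_1=(-1/k)_{k\ge1}$. Every $D_n$ is a product of intervals, and each iteration multiplies exactly one coordinate by $3/4$. By Theorem 3.1(ii), the sequence converges strongly to a nonnegative vector, which must be $0$. Nevertheless,

$$\sum_n\|z_{n+1}-z_n\|=\sum_k\frac1k=\infty.$$

Thus finite codimension alone does not give the conclusion of Theorem 3.3.

## 6 Conclusion

For closed convex solution sets and inertial parameters with $\sup_n|\alpha_n|<1$, condition (1.3) is necessary and sufficient for Algorithm 3.1 to converge strongly on all problems satisfying (H0)–(H2). The result extends Theorem 1.1 and corrects the accompanying claims about projecting the current iterate. The same codimension condition characterizes guaranteed strong convergence of the proximal point algorithm with a constant parameter.

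Necessity is a statement about all problems with a given solution set. A particular problem may still converge strongly because of additional structure in its operators. We have not determined whether Theorem 3.2 remains true when $\sup_n|\alpha_n|\ge1$, or whether the condition in Theorem 3.3 is necessary for finite length.
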